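# A Single Node Failure Can Drive the CFOR-REG Protocol to Degree of Order $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CFOR-REG Protocol of Zhao, Deplano, Li, Giua and Franceschelli rewires a connected network of $n$ agents until it is $k$-regular, and is meant to repair the network after attacks. We ask how it responds to the loss of one node. Let $n^\gamma\le k=o(\sqrt n)$ for a fixed $\gamma\in(0,1/2)$, and let the edge-addition probability of the protocol be any sufficiently small positive constant. We prove that if one node is deleted from a random $k$-regular graph, then with high probability all degrees grow to order $\sqrt n$ within $n$ rounds. They stay of that order, and the graph is never regular, up to round $\exp(n^{\gamma/11})$. For smaller $k$, including constants, the same holds from an initial graph of degree about $n^\gamma$. We also show that two additional local tests prevent this growth and retain almost sure convergence. We do not bound the convergence time of the modified protocol.

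## 1. Introduction

Peer-to-peer and multi-agent networks should be well connected while using few links per agent. Random regular graphs meet both requirements, and several distributed protocols build them by local rewiring. Such a protocol is useful as a defense only if small damage can be repaired at small cost.

The basic local operation is the swap, or flip, of Mahlmann and Schindelhauer [1]. On regular graphs, random swaps mix in polynomial time [2], and they produce expanders quickly when the degree is at least polylogarithmic [3,4]. These results concern dynamics in which degrees never change. Yazıcıoğlu, Egerstedt and Shamma [5] added rules that balance degrees, close triangles and break triangles. Binary flags limit the net number of added edges to $n$ [5, Corollary 4.5], so the final degree is tied to the initial one. The CFOR-REG Protocol of Zhao et al. [6] has no flags and lets the designer choose the degree $k$. For even $k\ge4$, it almost surely reaches a $k$-regular graph from every connected graph [6]. To our knowledge, nothing has been proved about how long this takes or how dense the network becomes meanwhile.

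**The main contribution of this paper** is to determine the order of the degrees after a single node failure. We assume that the edge-addition probability $\beta$ is a small constant and that the network is initially a random regular graph of degree between $\max\{k,n^\gamma\}$ and $o(\sqrt n)$. The degrees then rise to order $\sqrt n$, whatever the value of $k$, and stay there for a stretched-exponential time. For such $\beta$, the worst-case convergence time is therefore superpolynomial for every $k=o(\sqrt n)$. We also give a modification under which the total deviation of the degrees from $k$ never increases.

Informally, an edge may be added wherever two neighbors have different degrees, and the addition creates further differences. Degree defects thus spread like branching annihilating random walks [7]. An edge can be removed only while it lies in a triangle, and swaps destroy triangles. Removal catches up with addition only when a constant fraction of the edges lie in triangles by chance, which happens at degree of order $\sqrt n$.

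The proof tracks a family of self-correcting graph statistics, in the spirit of [8]. It uses the expected effect of a swap on the adjacency matrix, as in [3], and an exponential potential familiar from load balancing [9].

**Structure of the paper.** Section 2 recalls the protocol and the external results we use. Section 3 proves the main theorem. Section 4 analyzes the modified protocol, and Section 5 concludes.

## 2. Preliminaries on graphs and on the protocol

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $n$ nodes, neighborhoods $\mathcal N_v$, degrees $d_v$, adjacency matrix $A$ and algebraic connectivity $\lambda_2$. The all-ones matrix is $J$, and $\|\cdot\|$ is the Euclidean or operator norm. Paths have no repeated nodes. A *wedge* is a path $x,z,y$. It is *open* if $xy\notin\mathcal E$, and inserting $xy$ *closes* it. We use the following statistics:

- $p_\ell(u,v)$ is the number of paths of length $\ell$ between $u\ne v$. A bound on $p_\ell$ refers to all pairs.
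- $T$ is the number of triangles, and $T_v$ is the number containing $v$.
- $Z$ is the number of edges that lie in a triangle.
- $N$ is $n$ minus the largest number of nodes with a common degree.
- $\Psi=\sum_v\max\{k-d_v,0\}$.

We follow the pseudocode of [6], with parameters $\epsilon,\beta\in(0,1)$. In each round every node is independently inactive with probability $\epsilon$, and otherwise picks a uniform neighbor. Let $R_i$ be the set of nodes that picked $i$. An edge $ij$ is *matched* if its ends picked each other. Its *group* is then $R_i\cup R_j$, and distinct groups are disjoint.

Each matched pair is labeled so that $d_i\ge d_j$, with ties broken by any fixed rule. It draws $h\in R_i\setminus\{j\}$, $f\in R_j\setminus\{i\}$ and $g\in\mathcal N_j\setminus(\mathcal N_i\cup\{i\})$ uniformly, and applies one of four rules chosen uniformly. Nothing happens if a required node does not exist.

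- **Rule 1.** If $hj,fi\notin\mathcal E$, the swap $\mathrm S(h,i,j,f)$ replaces $hi,fj$ by $hj,fi$.
- **Rule 2.** If $d_i>d_j$ and $hj\notin\mathcal E$, then with probability $1-\beta$ the move $\mathrm M(h,i,j)$ replaces $hi$ by $hj$. With probability $\beta$, the operation $\mathrm{A1}(h,i,j)$ inserts $hj$ instead.
- **Rule 3.** If $d_i>d_j$ and $hj\in\mathcal E$, then with probability $\beta$ the operation $\mathrm{R1}(h,i,j)$ deletes $hi$.
- **Rule 4.** If $d_i,d_j>k$ and $ij$ lies in a triangle, $\mathrm{R2}(i,j)$ deletes $ij$. If $d_i,d_j,d_g<k$, $\mathrm{A2}(i,j,g)$ inserts $ig$.

Rounds are synchronous: all tests refer to the graph $\mathcal G(t)$ at the start of the round. An operation is *admissible* if the nodes it names form a path in the listed order and its conditions hold. Every operation except A2 changes only edges inside its own group.

We use three known results. "With high probability" means with probability tending to one as $n\to\infty$.

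**Proposition 1** ([10, Theorem 1.2]). *If $\min\{r,n-r\}\gg\log^4n$, a uniformly random $r$-regular graph $\mathcal G$ can be coupled with binomial random graphs $\mathcal G_\pm$ of edge probabilities $(1+o(1))r/n$ so that $\mathcal G_-\subseteq\mathcal G\subseteq\mathcal G_+$ with high probability.*

**Proposition 2** (special cases of [11, Theorem 2]; see also [12]). *In a binomial random graph, consider the counts $T_v$, or the counts $p_\ell(u,v)$ for a fixed $\ell\ge2$. If their mean $\mu$ satisfies $\mu\gg\log n$, then with high probability all of them equal $(1+o(1))\mu$.*

**Proposition 3** (matrix Freedman inequality [13]). *Let $Y$ be the final value of a martingale of symmetric $n\times n$ matrices started at zero. Suppose that its increments have norm at most $R$ and its predictable quadratic variation has norm at most $w$. Then $\Pr(\|Y\|\ge y)\le2n\exp(-y^2/(2w+2Ry/3))$.*

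## 3. Response of the protocol to a node failure

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $\gamma\in(0,1/2)$. There are $\beta_0,C_*>0$ such that for every fixed $\beta\in(0,\beta_0]$ there is $c_*>0$ with the following property. Let $k\ge2$ and $r$ be integers with $(n+1)r$ even and*
$$\max\{k,n^\gamma\}\le r=o(\sqrt n).$$
*Obtain $\mathcal G(0)$ from a uniformly random $r$-regular graph on $n+1$ nodes by deleting one node, which may be chosen with full knowledge of the graph. Run the CFOR-REG Protocol with target degree $k$. Then, with high probability, for all $t\le\exp(n^{\gamma/11})$:*

1. *the graph $\mathcal G(t)$ is not regular;*
2. *if $t\ge n$, every degree of $\mathcal G(t)$ lies between $c_*\sqrt n$ and $C_*\sqrt{\beta n}$;*
3. *the algebraic connectivity of $\mathcal G(t)$ is at least half its average degree.*

The case $r=k$ is an attack on the topology that the protocol is designed to produce. The network remains well connected, but its number of links is multiplied by a factor of order $\sqrt n/k$. The convergence and attack experiments in [6, Section 4] use $n=1000$ and $k=50>\sqrt n$, which is outside this regime.

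### 3.1 Conventions and probabilistic estimates

Fix an even integer $L\ge4/\gamma$, and put
$$\xi=n^{\gamma/10},\qquad\tau=1/\xi,\qquad\omega=\xi^3 .$$
The letters $c,C$ denote positive constants that depend only on $\epsilon,\gamma$ and may change from line to line. We choose further constants in the order
$$K,\ \eta,\ \rho,\ \beta,\ \delta,\ \alpha .$$
Here $K$ is large, and each later constant is at most $1/4$ and sufficiently small in terms of the earlier ones. The constant $C_K$ may also depend on $K$. The symbols $O,\Omega,o$ may depend on all these constants.

"With overwhelming probability" (w.o.p.) means with probability $1-e^{-\Omega(\xi)}$. Union bounds over polynomially many events are left implicit. Once an estimate is known w.o.p., later arguments are applied to the process stopped at its first failure.

Throughout, $d$ is a reference degree with $n^\gamma/2\le d\le\sqrt n$, so $d\ge\xi^{10}/2$. Each admissible operation $\mathsf a$ is given a *rate* $\pi(\mathsf a)$:

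| Type | S | M, A2, R1 | A1 | R2 |
|---|---|---|---|---|
| Rate | $d^{-4}$ | $d^{-3}$ | $\beta d^{-3}$ | $d^{-2}$ |

In this subsection we assume that the current graph has degrees in $[d/2,2d]$ and $p_2\le d/8$. Direct counting gives the following bounds on total rates.

- Operations naming a given node have total rate at most $C/d$.
- Operations deleting a given edge have total rate at most $C/d^2$. The swaps among them have total rate at least $c/d^2$.
- Operations closing a given wedge have total rate at most $C/d^3$.

We expose a round in *steps*, one for each edge in a fixed order. The step of $ij$ reveals whether $ij$ is matched and, if so, reveals $R_i$, $R_j$ and the operation executed.

**Lemma 1** (One round). *Let $\mathsf a$ be admissible.*

(a) *Given all earlier steps, $\mathsf a$ is executed at its step with probability at most $C\pi(\mathsf a)$.*

(b) *Let $\mathsf a$ have type S, M, A1 or R2, and fix at most $L+1$ edges that it does not delete. With probability at least $c\pi(\mathsf a)$, it is executed and these edges survive the round.*

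(c) *If all degrees are $(1+o(1))d$, each admissible swap has probability $(\sigma+o(1))d^{-4}$ and each admissible move has probability $(\sigma'+o(1))d^{-3}$. Here $\sigma,\sigma'>0$ are constants, and $\sigma$ depends only on $\epsilon$.*

*Proof.* (a) Outside the revealed groups, the history imposes only prohibitions. No node picks an end of a revealed matched edge, and the ends of an examined edge do not pick each other. Making a node inactive violates neither. Hence, given the history and all other picks, such a node $v$ picks a given neighbor with probability at most $1/(\epsilon d_v)$.

The operation prescribes two, three or four picks, and is impossible if one of the picking nodes lies in a revealed group. For A2, the node $g$ is drawn from at least $d/4$ candidates. For A1, there is a further factor $\beta$. This proves (a).

(b) Given the prescribed picks, no other node picks $i$ or $j$ with probability at least $(1-4/d)^{4d}\ge c$. So $\mathsf a$ has probability at least $c\pi(\mathsf a)$. By (a), the probability that it is executed and another operation deletes a fixed edge is at most $C\pi(\mathsf a)/d^2$.

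(c) Given the prescribed picks, the numbers of other nodes picking $i$ and $j$ converge uniformly in law to independent Poisson variables of mean $a=1-\epsilon$. For such a variable $X$, we have $\mathbb E(1+X)^{-1}=(1-e^{-a})/a$. Thus $\sigma=a^2(1-e^{-a})^2/4$ and $\sigma'=(1-\beta)a^2(1-e^{-a})/4$. ∎

**Lemma 2** (Concentration). *Give each admissible operation a weight $w(\mathsf a)\in[0,W]$, determined before its step. Let $X_t$ be the total weight executed in round $t$, and let $\mu_t=\sum_{\mathsf a}\pi(\mathsf a)w(\mathsf a)$.*

(a) *W.o.p. $\sum X_t\le C\sum\mu_t+W\xi$ for all partial sums, including those ending within a round.*

(b) *Suppose that the weights are determined at the start of each round and that $\mu_t\le W$. Let $0\le Y_t\le X_t$ have conditional mean at least $c\mu_t$. Then w.o.p. $\sum Y_t\ge c\sum\mu_t-CW\xi$ for all partial sums.*

*Proof.* By Lemma 1(a) and the bound $e^x\le1+2x$ on $[0,1]$, the process $\exp(\sum(X_t-C\mu_t)/W)$ is a supermartingale along the steps.

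In (b), Lemma 1(a) bounds the conditional mean of $X_t^2$ by $CW\mu_t+C\mu_t^2\le CW\mu_t$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the process $\exp(c'\sum(c\mu_t/2-Y_t)/W)$ is a supermartingale along the rounds, for a small constant $c'$. The maximal inequality gives both claims. ∎

### 3.2 Typical graphs

Put $\Delta=d^{2/3}$, $K_\ell=2K^{L+1-\ell}$ and $s_\ell=d^\ell/n+\omega^{\ell-1}$. Since $\omega\le d$, for $b,\ell\ge1$ we have
$$\omega s_\ell\le s_{\ell+1}\le d\,s_\ell,\qquad s_bs_\ell\le4s_{b+\ell}/\omega.\tag{1}$$

**Definition 1.** A graph of average degree $d\ge n^\gamma/2$ is *typical* if:

- **(T1)** $d^2\le K_1\beta n$, and $|d_v-d|\le\Delta$ for all $v$;
- **(T2)** $\|A-\frac dnJ\|\le\eta d$;
- **(T3)** $d^\ell/(K_\ell n)-\omega^{\ell-1}\le p_\ell\le K_\ell s_\ell$ for $2\le\ell\le L$;
- **(T4)** $T_v\le\rho d$ for all $v$, and $Z\ge d^3/K_2-\sqrt\tau\,nd$;
- **(T5)** $N\ge\sqrt d$ and $\Psi\le n/4$.

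**Lemma 3** (Initial graph). *With high probability, the graph $\mathcal G(0)$ of Theorem 1 is typical and has $T=o(nd)$.*

*Proof.* Exactly $r$ nodes have degree $r-1$, and the others have degree $r$. This gives (T1) and (T5).

Apply Proposition 1 before the deletion. By Proposition 3, the adjacency matrix of $\mathcal G_-$ is within $o(d)$ of $\frac dnJ$. By Chernoff's bound, $\mathcal G\setminus\mathcal G_-$ has maximum degree $o(d)$. Passing to a principal submatrix gives (T2).

By Proposition 2 and monotonicity in the edge probability, each count of mean $\mu$ is at most $(1+o(1))\max\{\mu,\xi\}$. This gives the upper bounds in (T3), and $T_v=o(d)$. The lower bound in (T3) is positive only if $d^\ell/n\ge\omega^{\ell-1}$. In that case Proposition 2 applies to $\mathcal G_-$, and by (1) only $O(s_\ell/\omega)$ of the paths pass through the deleted node.

The lower bound on $Z$ is positive only if $d^2\ge\sqrt\tau\,n$. Then $\mathcal G_-$ has $(1+o(1))d^3/6$ triangles, of which $o(d)$ contain the deleted node. The expected number of pairs of triangles sharing an edge is $O(d^5/n)=o(d^3)$. Hence $Z\ge(1/2-o(1))d^3$ with high probability. ∎

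**Lemma 4** (Long walks). *If all degrees are at most $2d$ and $p_\ell\le2K_\ell s_\ell$ for $2\le\ell\le L$, then all entries of $A^L$ are at most $C_Kd^L/n$. A typical graph satisfies (T3) also for $\ell=L+1$.*

*Proof.* Let $w_\ell=d^\ell/n+d^{\ell/2}$, so that $s_\ell\le w_\ell$. Consider a walk of length $\ell\le L+1$ that is not a path. At its first repeated node it closes a cycle of some length $b\ge2$, where $b=2$ means one edge traversed twice. At a given node there are at most $2d\max p_{b-1}\le C_Kw_b$ such cycles. Erasing the cycle leaves a walk of length $\ell-b$.

Since $w_bw_{\ell-b}\le Cw_\ell$, induction bounds the entries of $A^\ell$ by $C_Kw_\ell$ for $\ell\le L$. As $d^{L/2}\gg n$, this proves the first claim.

If the ends of the walk differ, then $\ell-b\ge1$ and $w_bw_{\ell-b}\le3d^{\ell-1/2}/n+d^{\ell/2}$. Thus $p_{L+1}(u,v)=(A^{L+1})_{uv}-o(d^{L+1}/n)$. Let $x,y$ be the columns $u,v$ of $A^{L/2}$. In a typical graph each has sum $(1+o(1))d^{L/2}$ and squared norm at most $C_Kd^L/n$. By (T2),
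$$\big|x^{\top}Ay-d^{L+1}/n\big|\le(C_K\eta+o(1))\,d^{L+1}/n .$$
The second claim follows for small $\eta$. ∎

### 3.3 Evolution over one epoch

In this subsection the process starts from a typical graph of average degree $d$ that also satisfies
$$T\le\alpha nd\qquad\text{or}\qquad d\ge(1+\sqrt\tau)k.\tag{2}$$
It runs for an *epoch* of $H=\lfloor\tau d^2\rfloor$ rounds. Statistics refer to the start of the epoch unless a time is indicated, and primes denote values at its end. The average degree at time $t$ is $d(t)$. Let $U$ be the graph of all edges seen so far in the epoch, updated after every step. All conclusions hold w.o.p.

**Lemma 5** (Paths). *Every node sees at most $C\tau d$ edge changes, and the path counts of $U$ satisfy $p^U_\ell\le2K_\ell s_\ell$ for $2\le\ell\le L+1$. For $2\le\ell\le L$ and each pair of nodes,*
$$(1-C\tau)p_\ell+c\tau\frac{p_{\ell+1}}d-o(\tau s_\ell)\ \le\ p'_\ell\ \le\ (1-c\tau)p_\ell+C\tau K_{\ell+1}s_\ell.\tag{3}$$

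*Proof.* Stop at the first step after which some node has seen more than $d/4$ changes or some bound on $p_\ell^U$ fails. Until then Section 3.1 applies, because $s_2=O(\omega)$. By Lemma 2(a), every node sees at most $C\tau d$ changes.

*Created paths, upper bound.* Fix $u\ne v$ and $2\le\ell\le L+1$. Weight an operation by the number of $u$–$v$ paths of length $\ell$ that use an edge it inserts and otherwise use edges of $U$. By (1), weights are $O(s_\ell/\omega)$. Since $U$ increases, we may bound $\mu_t$ using the last value of $U$ in the round before stopping. There are three kinds of paths.

1. The path uses one inserted edge $xy$, which closes the wedge $x,z,y$, and avoids $z$. Rerouting through $z$ gives a path of length $\ell+1$ in $U$. The contribution to $\mu_t$ is at most $Cd^{-3}\max p^U_{\ell+1}$.

2. The path uses one inserted edge $xy$ and contains $z$. Up to reversal, it contains a segment $z,\dots,x,y$ of length $b+1\ge2$. Replace this segment by the edge $zy$. The original is recovered by choosing a position, a neighbor $x$ of $z$, and a $z$–$x$ path of length $b$. The contribution is $O(d^{-3}\sum_bd\,s_bs_{\ell-b})=O(d^{-2}s_\ell/\omega)$.

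3. The path uses both edges inserted by $\mathrm S(h,i,j,f)$, with a segment of length $b\ge1$ between them. Replace this segment and the two edges by the subpath of $h,i,j,f$ with the same ends, which has length $1$ or $3$. The contribution is $O(d^{-4}\sum_bs_b(d^2s_{\ell-b-1}+s_{\ell-b+1}))=O(d^{-2}s_\ell/\omega)$.

Since $\xi/\omega=\tau^2$, Lemma 2(a) bounds the number of created paths by
$$C\tau d^{-1}\max p^U_{\ell+1}+O(\tau^2s_\ell).\tag{4}$$
As $\max p^U_{\ell+1}\le2d\max p^U_\ell$, this is $O(\tau s_\ell)$. By (T3) and Lemma 4, the process therefore does not stop. For $\ell\le L$, (4) is at most $C\tau K_{\ell+1}s_\ell$.

*Destroyed paths.* Weight an operation by the number of current $u$–$v$ paths of length $\ell$ through the edges it deletes. Weights are again $O(s_\ell/\omega)$, and $\mu_t$ lies between $cp_\ell(t)/d^2$ and $Cp_\ell(t)/d^2$. A destroyed path is counted at most $\ell$ times. Lemma 2 first gives $p_\ell(t)=p_\ell+O(\tau s_\ell)$. It then places the number of destroyed paths between $c\tau p_\ell$ and $C\tau p_\ell$, up to $O(\tau^2s_\ell)$.

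*Created paths, lower bound.* Let $\ell\le L$, and consider the current paths $u,i,j,\dots,v$ of length $\ell+1$. Only $O(\omega s_\ell)=o(ds_\ell)$ of them have $uj\in\mathcal E$. Each of the others admits at least $d/4$ swaps $\mathrm S(u,i,j,f)$ with $f$ off the path. Such a swap creates the path $u,j,\dots,v$ if the remaining edges survive. At most one swap naming $u$ is executed per round, and it creates $O(s_{\ell-1})$ such paths. By Lemmas 1(b) and 2(b), at least $c\tau p_{\ell+1}/d-o(\tau s_\ell)$ paths are created. This proves (3). ∎

Consequently, throughout the epoch all degrees are $(1+o(1))d$, we have $p_2(t)=O(\omega)$, and $\|A(t)-A(0)\|\le C\tau d$. By (T2), $\lambda_2(t)\ge(1-\eta-o(1))d$. Hence the number of edges leaving any node set $S$ satisfies
$$e(S,S^c)\ge\frac d{2n}|S||S^c|.\tag{5}$$

Call a new triangle *planted* if it is the wedge closed by an A1 or A2 operation, and *accidental* otherwise. If two A2 operations insert the same edge, only the first is counted.

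**Lemma 6** (Triangles). *For every node $v$ and all $0\le t_0\le t\le H$:*

(a) *at most $CK_3\tau d^3/n+o(\tau d)$ accidental triangles containing $v$ are created in the epoch;*

(b) *$T_v(t)=T_v+O(\tau d)$, and at least $c\tau T_v-o(\tau d)$ triangles containing $v$ are destroyed in the epoch;*

(c) *between $t_0$ and $t$, at most $C\rho(t-t_0)/d+O(\xi)$ operations of types A1, R1, R2 change an edge at $v$;*

(d) *$\Psi(t)\le n/3$ and $|d(t)-d(t_0)|\le C\rho(t-t_0)/d+O(\xi)$.*

*Proof.* (a) Charge a new triangle $xyw$ to its last inserted edge $xy$, which closes a wedge $x,z,y$. If $w=z$, the triangle is planted, because swaps and moves delete an edge of the wedge. Otherwise $x,z,y,w$ is a 4-cycle of $U$. There are at most $CK_3ds_3$ such cycles through $v$. Apply Lemma 2(a) with $W=O(\omega)$.

(b) Triangles at $v$ are planted at rate at most $C/d$. They are destroyed at a rate between $cT_v(t)/d^2$ and $CT_v(t)/d^2$. Lemma 2 with $W=O(\omega)$, together with (a), gives both claims.

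(c) R1 and R2 delete only edges in triangles. So the total rate in question is at most $C\beta/d+CT_v(t)/d^2\le C\rho/d$.

(d) In each round, apply the operations other than A2 first. By convexity, moves do not increase $\Psi$. Neither do S, A1 and R2, while each R1 increases it by at most $2$. The A2 operations have distinct nodes $i$, each still of degree below $k$, so they lower $\Psi$ by at least their number.

The total rate of R1 is $O(T(t)/d^3)$, so it is executed $O(\tau n)$ times. Thus $\Psi(t)\le n/3$, and A2 is executed at most $n/3$ times. Together with (c), this bounds the change of $d(t)$. ∎

In particular, $d(t)\ge k-1/3$ and
$$|d'-d|\le C\rho\tau d.\tag{6}$$

**Lemma 7** (Balanced degrees). *There is $t_1=\lceil C\Delta d\rceil$ such that $|d_v(t)-d(t)|\le2\Delta$ for all $v$ and $t\le H$, and $|d_v(t)-d(t)|\le\Delta/2$ if also $t\ge t_1$.*

*Proof.* Fix $t_0$ and a sign, and put
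$$\theta=d^{-1/3},\qquad\varphi_v=e^{\pm\theta(d_v(t)-d(t_0))},\qquad F(t)=\sum_v\varphi_v,\qquad\varphi_*=e^{\theta\Delta/4}.$$
For $t_0\le t\le t_0+t_1$, Lemma 6(d) gives $|d(t)-d(t_0)|\le\Delta/8$, since $\rho$ is small.

Suppose that the $2\Delta$ bound holds at time $t$. By averaging, at least $n/17$ nodes satisfy $\pm(d_v(t)-d(t))\le\Delta/8$, and these have $\varphi_v\le\varphi_*$. Integrating (5) over the level sets of $\varphi$ gives
$$\sum_{ij\in\mathcal E}|\varphi_i-\varphi_j|\ge\frac d{2n}\sum_{u,v}(\varphi_u-\varphi_v)_+\ge\frac d{34}(F(t)-n\varphi_*).\tag{7}$$

By Lemma 2(a), w.o.p. no degree changes by more than $O(\xi)$ in a round. Set $F=0$ from the end of any round that violates this. Also set $F=0$ strictly after the first failure of the $2\Delta$ bound or of an earlier estimate. Since $\theta\xi=o(1)$, linearizing the exponentials changes the conditional mean of $F(t+1)$ by $o(\theta F(t)/d)$. The linear terms are as follows.

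- Across an edge with unequal degrees, a move toward the smaller degree has probability at least $c/d^2$. For either sign, moves contribute at most $-c\theta d^{-2}\sum_{ij\in\mathcal E}|\varphi_i-\varphi_j|$.
- A1, R1 and R2 contribute at most $C\rho\theta F(t)/d$.
- A2 raises only degrees below $k\le d(t)+1/3$, so it contributes at most $C\theta n\varphi_*/d$.

By (7), the conditional mean of $F(t+1)$ is at most $(1-c\theta/d)F(t)+C\theta n\varphi_*/d$. Markov's inequality now gives, w.o.p.,
$$F(t)\le e^{\xi}\big(e^{-c\theta(t-t_0)/d}F(t_0)+Cn\varphi_*\big).$$
Choose $t_1$ so that $ct_1/d\ge2\Delta$, and note that $\theta\Delta\gg\xi$.

For $t\le t_1$, take $t_0=0$ and use (T1). This gives $|d_v(t)-d(t)|\le(9/8+o(1))\Delta$. For $t\ge t_1$, take $t_0=t-t_1$, which gives the bound $(3/8+o(1))\Delta$. Both estimates would apply at a first failure of the $2\Delta$ bound, so there is no such failure. ∎

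**Lemma 8** (Persistence of irregularity). *We have $N(t)>0$ for all $t\le H$, and $N(t)\ge\delta n/5$ for $t_1\le t\le H$.*

*Proof.* A *stretch* is a maximal interval of times in the epoch with $N(t)\le\delta n$. By Lemma 2(a), only $o(n)$ degrees change in a round. So the most frequent degree $m$ is constant on a stretch. Also $m\ge k$, because $\Psi(t)\le n/3$.

At a time in the stretch, let $D_+$ and $D_-$ be the sets of nodes of degree above and below $m$, and let $D=D_+\cup D_-$. Define
$$V=(1+\chi)|D_+|+|D_-|,$$
where $\chi\in(0,1)$ is chosen below. Then $N(t)\le V\le2N(t)$.

Lemma 4 gives $\mathbf 1_D^\top A^L\mathbf 1_D\le C_K\delta d^L|D|$ for the current graph. Put $\zeta=(C_K\delta)^{1/L}\le1$. Jensen's inequality for the spectral measure of $\mathbf 1_D$ yields
$$\mathbf 1_D^\top A\mathbf 1_D\le\zeta d|D|,\qquad\mathbf 1_D^\top A^2\mathbf 1_D\le\zeta d^2|D|.\tag{8}$$
Call an operation other than a swap a *collision* if it names at least two nodes of $D$. Every A2 is a collision, since $m\ge k$. By (8), collisions have total rate at most $C\zeta|D|/d$. Apply them last in each round. Each changes $V$ by at most $4$.

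Swaps do not affect $V$. The remaining operations act on disjoint sets of nodes, as follows.

- In $\mathrm M(h,i,j)$, either $i\in D_+$ and $j$ enters $D_+$, or $j\in D_-$ and $i$ enters $D_-$. So $V$ does not decrease.
- In R1 and R2, some node enters $D_-$. So $V$ decreases by at most $\chi$, and only if a node of $D_+$ is named. This has total rate at most $C|D_+|/d$.
- In $\mathrm{A1}(h,i,j)$ with $i\in D_+$, both $h$ and $j$ enter $D_+$, and $V$ increases by at least $2$. By (8), this has total rate at least $\beta(c|D_+|-C\zeta|D|)/d$.
- In $\mathrm{A1}(h,i,j)$ with $j\in D_-$, the node $h$ enters $D_+$, and $V$ increases by at least $\chi$. This has total rate at least $\beta(c|D_-|-C\zeta|D|)/d$.

Start at a time $t_0$ in the stretch with $V(t_0)\ge\sqrt d$, and stop when $V$ has doubled or the stretch ends. Lemma 2, with $W=O(1+V(t_0)/d)$, gives
$$V(t)\ge(1-o(1))V(t_0)+\frac1d\sum_{\text{rounds in }[t_0,t)}\Big(c\beta(|D_+|+\chi|D_-|)-C\chi|D_+|-C\zeta|D|\Big).$$
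Take $\chi=c\beta/(2C)$, with $c,C$ as in this display. For small $\delta$, each summand is then $\Omega(V)$. Thus $V$ stays above $V(t_0)/2$ until we stop, and we stop within $O(d)$ rounds.

By iteration, a stretch that starts with $V\ge\sqrt d$ lasts $O(d\log n)=o(t_1)$ rounds, and $V$ never falls below half its starting value. By (T5), this applies to a stretch starting at time $0$. Any later stretch starts with $N(t)\ge\delta n-o(n)$, so $N(t)\ge\delta n/5$ throughout it. ∎

**Lemma 9** (Growth).

(a) *There is $t_2=O(\Delta d)$ such that all degrees exceed $k$ for $t_2\le t\le H$. Each node is named in $o(\tau d)$ executed A2 operations.*

(b) *There is $c_0>0$, depending only on $\epsilon,\gamma$, such that $\Phi=|\mathcal E|-T/(1+c_0)$ satisfies $\Phi'\ge\Phi+\alpha\tau nd$ whenever $d^2\le\alpha n$.*

*Proof.* Summing (5) over the degree classes shows that at least $dN(t)/4$ edges join nodes of different degrees. By Lemma 8, the total rate of A1 is at least $c\beta\delta n/d$ from time $t_1$ on. By Lemma 2(b) with $W=O(n/d)$, the number of A1 operations executed by time $t$ is at least
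$$c\beta\delta n(t-t_1)/d-o(n).\tag{9}$$

(a) If $d\ge(1+\sqrt\tau)k$, all degrees stay above $d-O(\tau d)>k$. Otherwise $T\le\alpha nd$ by (2). By Lemmas 6(b) and 2(a), at most $C\alpha nt/d+\xi$ removals then occur by time $t$. Since $\alpha$ is small compared with $\beta\delta$, (9) gives $d(t)\ge d+3\Delta$ for $t\ge t_2$, with a suitable $t_2=O(\Delta d)$. By Lemma 7, all degrees then exceed $k$.

So A2 occurs only before $t_2$, and it names a given node $O(\Delta)=o(\tau d)$ times.

(b) Over the epoch, let $n_A$ count the edges inserted by A1 and A2, and let $n_R$ count those deleted by R1 and R2. Let $n_S$ count the swaps that delete an edge lying in a triangle, and let $n_X$ count the accidental triangles.

Such swaps have total rate at least $cZ(t)/d^2$, while removals have total rate at most $CZ(t)/d^2$. Lemma 2 gives $n_S\ge c_0n_R-o(n)$. Operations in the same round delete edges in disjoint groups, so they destroy different triangles. Therefore
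$$T'-T\le n_A+n_X-(1+c_0)n_R+o(n),\qquad|\mathcal E'|-|\mathcal E|=n_A-n_R .$$
The term $n_R$ cancels in $\Phi'-\Phi$. By (9) and Lemma 6(a),
$$\Phi'-\Phi\ge\frac{c_0}{1+c_0}\,n_A-n_X-o(n)\ge\tau nd\,\big(c\beta\delta-CK_3d^2/n-o(1)\big).$$
This proves (b) for small $\alpha$. ∎

The next lemma does not require us to know along which edges the moves occur. It uses only that their flow is nearly balanced at each node.

**Lemma 10** (Spectral bound). *The graph $\mathcal G(H)$ satisfies (T2) with $d'$ in place of $d$.*

*Proof.* Let $B(t)=A(t)-\frac dnJ$. Let $x$ be a unit eigenvector of $B(H)$ with eigenvalue $\nu d$, where $|\nu|d=\|B(H)\|$. Then $|\nu|\le1/2$. By (6), we may assume $|\nu|\ge\eta/2$. Since $\|B(H)\mathbf 1\|=o(d\sqrt n)$, we have $\mathbf 1^\top x=o(\sqrt n)$. Hence, throughout the epoch,
$$\|A(t)x-\nu d\,x\|=o(d).\tag{10}$$

By Lemmas 6(c) and 9(a), additions and removals change $A$ by a matrix of norm at most $C\rho\tau d$.

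Let $Q_t$ be the change of $A$ due to swaps and moves in round $t$, and let $\bar Q_t$ be its conditional mean. Each row of $Q_t$ has absolute sum at most $2$ and is nonzero with probability at most $C/d$. So $\|Q_t\|\le2$, and the conditional mean of $Q_t^2$ has norm at most $C/d$. Proposition 3 shows that $\sum_t(Q_t-\bar Q_t)$ has norm at most $d^{2/3}=o(\tau d)$. Its scalar case gives the same bound for each row sum. It remains to estimate $\sum_tx^\top\bar Q_tx$.

Replacing $hi$ by $hj$ changes $x^\top Ax$ by $2x_h(x_j-x_i)$. Each node appears in $O(d^2)$ walks of length two, of which only $O(d)$ are not open wedges. By Lemma 1(c), an open wedge $h,i,j$ undergoes this replacement through a swap with probability $(\sigma+o(1))d^{-3}$. By (10), swaps therefore contribute to $x^\top\bar Q_tx$ the amount
$$2\sigma d^{-3}\big(\|A(t)x\|^2-d\,x^\top A(t)x\big)+o(1/d)=2\sigma(\nu^2-\nu)/d+o(1/d).$$

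Let $q_{ij}(t)$ be the probability that some move $\mathrm M(\cdot,i,j)$ is executed. The matrix $(q_{ij})$ has row and column sums $O(1/d)$. By Lemma 1(c) and (10), moves contribute
$$\frac2d\sum_{i,j}q_{ij}(x_j-x_i)(A(t)x)_i+o(1/d)=2\nu\sum_{i,j}q_{ij}x_i(x_j-x_i)+o(1/d).$$
Multiply by the sign of $\nu$, use $2x_i(x_j-x_i)\le x_j^2-x_i^2$, and sum over $t$. The result is at most
$$|\nu|\sum_vx_v^2\sum_t\sum_u\big(q_{uv}(t)-q_{vu}(t)\big)+o(\tau d).$$
The inner double sum is the $v$-th row sum of $\sum_t\bar Q_t$. Up to $o(\tau d)$, it equals the net change of $d_v$ caused by moves. By (T1), Lemma 7 and (6), the total change of $d_v$ has absolute value at most $C\rho\tau d$. So does the change caused by additions and removals. The double sum is therefore at most $C\rho\tau d$.

Collecting terms gives
$$|\nu|\le\eta-2\sigma\tau|\nu|(1-\nu)+C\rho\tau\le\eta-\sigma\eta\tau/2+C\rho\tau .$$
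Since $\rho$ is small compared with $\eta$, (6) gives $\|A(H)-\frac{d'}nJ\|\le|\nu|d+|d'-d|\le\eta d'$. ∎

**Lemma 11** (Preservation of typicality). *The graph $\mathcal G(H)$ satisfies (T1)–(T5) with $d'$ in place of $d$.*

*Proof.* Lemma 10 gives (T2), Lemma 7 gives the second part of (T1), and Lemmas 8 and 9(a) give (T5).

*Upper bounds in (T3) and (T4).* For large $K$, (3) gives $p'_\ell\le(1-c\tau)K_\ell s_\ell$. By Lemmas 2(a) and 9(a), at most $C\beta\tau d$ triangles are planted at a given node. So Lemma 6 and (T1) give, for small $\beta$,
$$T'_v\le(1-c\tau)T_v+CK_1K_3\beta\tau d\le(1-c\tau/2)\rho d .$$
By (6), replacing $d$ by $d'$ changes the required bounds by a relative amount at most $C\rho\tau$. For small $\rho$, they still hold.

*Drift of $Z$.* In each round, assign to every edge lying in a triangle one such triangle. The edge stops counting toward $Z$ only if its assigned triangle loses an edge. Lemma 6 and its proof show that $O(\tau nd)$ triangles are created or destroyed in the epoch, so $Z(t)=Z+O(\tau nd)$. By Lemma 2(a), the losses total at most $C\tau Z+O(\tau^2nd)$.

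At least $nd/4$ edges $uv$ lie in no triangle. For such an edge, each path $u,i,j,v$ has $uj\notin\mathcal E$ and admits at least $d/4$ swaps $\mathrm S(u,i,j,f)$ with $f\ne v$. Such a swap puts $uv$ in a triangle if $uv$ and $jv$ survive. A swap serves $O(\omega)$ edges, and an edge is served at most twice per round. Apply Lemmas 1(b) and 2(b) with $W=O(\omega+n/d)$. Since $p_3(t)\ge d^3/(K_3n)-O(\tau d)$, we obtain
$$Z'\ge(1-C\tau)Z+c\tau d^3/K_3-O(\tau^2nd).\tag{11}$$

*Lower bounds in (T3) and (T4).* Let $P$ be the main term of one of these bounds, that is, $d^\ell/(K_\ell n)$ or $d^3/K_2$. We may assume that the bound is positive at $d'$. Then the error terms in (3) or (11) are $o(\tau P)$, as is the term $\tau\omega^\ell/d$ arising from the lower bound on $p_{\ell+1}$. The new count thus exceeds the old bound by at least $(cK-C-o(1))\tau P$. For $\ell=L$ this uses Lemma 4. The bound itself moves by at most $C\tau P$, so it still holds for large $K$.

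*First part of (T1).* We may assume $d^2\ge K_1\beta n/2$. After time $t_2=o(H)$, every edge in a triangle admits R2. By (T4) and Lemma 2(b), the number of removals is at least
$$c\tau d^3/K_2-o(\tau nd)\ge cK\beta\tau nd .$$
At most $C\beta\tau nd$ edges are added. Hence $d'\le d$ for large $K$. ∎

### 3.4 Proof of Theorem 1

Divide time into consecutive epochs, each defined by the average degree at its start. In this subsection $d_{(j)}$, $T_{(j)}$ and $\Phi_{(j)}$ denote values at the start of epoch $j$. Assume the conclusion of Lemma 3. Each epoch that starts from a typical graph satisfying (2) fails the estimates of Section 3.3 with probability $e^{-\Omega(\xi)}$. Since $\xi\gg n^{\gamma/11}$, with high probability no such failure occurs in an epoch starting by round $\exp(n^{\gamma/11})$.

On this event we show by induction that every such epoch starts from a typical graph satisfying (2). In a typical graph, $nd/4\le\Phi\le nd/2$. Put $\Phi_*=n\sqrt{\alpha n}/5$. There are two cases.

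- If $d_{(j)}^2\le\alpha n$, Lemma 9(b) gives $\Phi_{(j+1)}\ge(1+2\alpha\tau)\Phi_{(j)}$.
- If $d_{(j)}^2>\alpha n$, then (6) and Lemma 11 give $\Phi_{(j+1)}\ge\Phi_*$.

Thus, once $\Phi_{(j)}\ge\Phi_*$, this remains true. Since $\Phi_{(0)}=(1-o(1))nd_{(0)}/2$, we also have
$$d_{(j)}\ge\min\Big\{(1-o(1))(1+2\alpha\tau)^jd_{(0)},\ \tfrac25\sqrt{\alpha n}\Big\}.\tag{12}$$
In particular $d_{(j)}\ge n^\gamma/2$, so Lemma 11 gives typicality.

To check (2), let $\kappa>0$ be a small constant. For $j\le\kappa/\tau$, (6) gives $d_{(j)}\le2d_{(0)}$. Lemma 6(b) then gives
$$T_{(j)}\le\big(o(1)+O(\kappa)\big)nd_{(0)}\le\alpha nd_{(j)} .$$
For $j>\kappa/\tau$, (12) and $d_{(0)}=o(\sqrt n)$ give $d_{(j)}\ge(1+\alpha\kappa)d_{(0)}\ge(1+\sqrt\tau)k$. This completes the induction.

Statement 1 now follows from Lemma 8, and statement 3 from the bound on $\lambda_2(t)$ preceding (5).

For statement 2, consider the epochs with $\Phi_{(j)}<\Phi_*$. They have $d_{(j)}\le4\Phi_{(j)}/n<\sqrt{\alpha n}$, so $\Phi$ grows geometrically through them. Their total length is at most
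$$\tau\Big(\frac{4\Phi_*}n\Big)^2\sum_{i\ge0}(1+2\alpha\tau)^{-2i}=\Big(\frac4{25}+o(1)\Big)n<n .$$
All later epochs have $\frac25\sqrt{\alpha n}\le d_{(j)}\le\sqrt{K_1\beta n}$, and all degrees during epoch $j$ are $(1+o(1))d_{(j)}$. We may take $c_*=\sqrt\alpha/3$ and $C_*=2\sqrt{K_1}$. ∎

## 4. A guarded protocol

The growth in Theorem 1 is driven by A1, which ignores the target degree. Define the *guarded protocol* by adding two tests to CFOR-REG:

- $\mathrm{A1}(h,i,j)$ is executed only if $d_j<k$;
- $\mathrm{R1}(h,i,j)$ is executed only if $d_i>k$.

Both tests use information that the matched pair already has. Let $\Lambda=\sum_v|d_v-k|$.

**Theorem 2.** *Let $3\le k<n$ with $nk$ even, let $\epsilon,\beta\in(0,1)$, and let $\mathcal G(0)$ be connected. Under the guarded protocol:*

1. *the graph stays connected and $\Lambda$ never increases;*
2. *almost surely, the graph is $k$-regular from some time on.*

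*Proof.* The ends of every deleted edge remain joined by a path of length two. Each edge of this path has an end in the deleting group, so no other group deletes it. Hence connectivity is preserved.

Swaps do not change $\Lambda$, and moves do not increase it, by convexity. Each of A1, R1 and R2 brings one degree closer to $k$ by one and changes one other degree by one. These operations act on disjoint groups. For the A2 operations of the round, first raise the degrees of their nodes $i$, which lowers $\Lambda$ by one each. Then raise the degrees of their nodes $g$, which increases $\Lambda$ by at most one each. This proves statement 1.

For statement 2 we adapt the reachability arguments of [5,6]. The chain is finite, and any one admissible operation can be executed alone, up to tie-breaking in A2. It suffices to find operations that lower $\Lambda$ whenever $\Lambda>0$. Note that $\Lambda$ is even, and that every edge with $d_i>d_j$ admits a move. Call a node *high* or *low* if its degree is above or below $k$.

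**Case 1: there are high and low nodes.** Take a shortest path from a high node to a low node, and apply a move across its first edge. This either lowers $\Lambda$ or produces a high node closer to the low one. Repeat until $\Lambda$ decreases.

**Case 2: there is no high node.** Suppose first that the graph is regular. It is connected and not complete, so some edge $ij$ has $\mathcal N_j\not\subseteq\mathcal N_i\cup\{i\}$. As $d_i=d_j$, the same holds with $i$ and $j$ exchanged. So A2 is available under either labeling, and it lowers $\Lambda$.

If the graph is not regular, some edge has $d_j<d_i\le k$ and admits A1. This either lowers $\Lambda$, or makes $h$ high and leaves $\Lambda\ge2$ unchanged. In the latter event we are in Case 1.

**Case 3: there is no low node.** If there is no triangle, take consecutive nodes $h,i,j$ of a shortest cycle and a neighbor $f$ of $j$ off the cycle. Then $\mathrm S(h,i,j,f)$ is admissible and shortens the cycle. We may thus assume that there is a triangle.

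If the triangle has no high node, apply moves along a shortest path from the nearest high node to it. Every deleted edge has an end outside the triangle, so the triangle survives and acquires a high node.

If its three degrees are now equal, R2 lowers $\Lambda$. Otherwise apply R1, with $i$ a node of largest degree in the triangle and $j$ a node of smaller degree. This either lowers $\Lambda$, or makes $h$ low and leads to Case 1. ∎

For example, let $k\ge4$ be even, and suppose that deleting one node from a $k$-regular graph leaves a connected graph on $n>k$ nodes. Then $\Lambda=k$ initially, so under the guarded protocol the average degree stays within $k/n$ of $k$ at all times.

## 5. Conclusions

For a small fixed edge-addition probability and $n^\gamma\le k=o(\sqrt n)$, one node failure in a random $k$-regular network sends the CFOR-REG Protocol into a long-lived state with degrees of order $\sqrt n$. Its almost sure convergence is then not visible on any polynomial time scale. Two local tests remove this growth.

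Two questions remain open. For bounded $k$, our lower bound on the convergence time uses an initial graph of degree about $n^\gamma$, and we do not prove that a failure in a bounded-degree network triggers the same growth. We also do not know whether the guarded protocol converges in polynomial time.
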